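# The number of centres for interpolation by neural networks in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feed-forward neural networks on a real normed space in which each hidden neuron reads the distance from the input to one centre. The activation function is continuous and non-polynomial, or bounded and sigmoidal. We ask how many freely chosen centres are needed to interpolate arbitrary data at the worst set of $n$ nodes. One centre suffices unless the unit ball is an intersection of finitely many cylinders, and in that case the number grows at least like a power of $n$. For a semialgebraic norm on $\mathbb R^d$, the number is either one or of order $n$. Among all norms on $\mathbb R^d$ for which it is unbounded, its least growth exponent is $1$ for $d=2$, $1/2$ for $d=3$, and $1/d$ for $d\ge4$.

**Keywords:** Neural networks; Exact interpolation; Approximate interpolation; Normed space; Radial functions

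## 1. Introduction

Let $X\ne\{0\}$ be a real normed space, $S\subset X$ a finite nonempty set of nodes, and $y:S\to\mathbb R$ the data. Throughout, the activation function $\sigma:\mathbb R\to\mathbb R$ is either continuous and not a polynomial, or bounded and sigmoidal (with limits $0$ at $-\infty$ and $1$ at $+\infty$). A feed-forward neural network (FNN) with $k$ centres $\xi_1,\dots,\xi_k\in X$ is a function

$$N(x)=\sum_{l=1}^k\sum_{j=1}^{m_l}c_{lj}\,\sigma\big(w_{lj}\|x-\xi_l\|+b_{lj}\big).\tag{1}$$

Let $\kappa(S)$ be the least $k$ such that every $y$ agrees on $S$ with some FNN with $k$ centres. The centres, the weights and the number of neurons may all depend on $y$. Put

$$\kappa_X(n):=\max\{\kappa(S):|S|\le n\}.$$

Cao, Lin and Xu [1] studied the case $k=1$ in metric spaces. Their Lagrange and Newton interpolants, and their network with analytic activation function, rest on the following hypothesis.

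**(H)** *For every finite $S\subset X$, there is a point $\xi\in X$ whose distances to the points of $S$ are pairwise distinct.*

In terms of bisectors (see [2]), (H) says that finitely many of them never cover $X$. It holds in Euclidean space and fails in $\ell_\infty^2$. Two questions are not raised in [1]. Which spaces satisfy (H)? When it fails, how many centres are needed? We treat both for normed spaces.

The closest earlier work prescribes the centres. Dyn, Light and Cheney [3] and Reid and Sun [4] placed them at the nodes and described when translates of the $\ell_1$ norm interpolate. Baxter [5] treated $p$-norms. For fixed Euclidean centres, Ismayilova and Ismayilov [6] showed that density is prevented by cycles, that is, finitely supported signed measures annihilating all radial functions about those centres. Cycles carried by parallelepipeds are classical for ridge functions with fixed directions [7], and we use them too. Our difficulty is that the centres are chosen after the nodes, so one node set must contain a cycle for every choice of centres.

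Counting distinct distances, as done for polygonal norms in [8], also gives lower bounds. In $\ell_\infty^2$, however, this cannot give more than order $\sqrt n$, while the true order turns out to be $n$. To our knowledge, the growth of $\kappa_X$ has not previously been determined for a normed space in which (H) fails.

We call the norm *cylindrical*, with nonzero *directions* $v_1,\dots,v_r$, if

$$\|x\|=\max_{1\le i\le r}p_i(x)\quad\text{for all }x\in X,\qquad p_i(x):=\min_{t\in\mathbb R}\|x+tv_i\|.\tag{2}$$

Thus the closed unit ball $K$ is the intersection of the cylinders $K+\mathbb Rv_i$. Equivalently, every vector is Birkhoff–James orthogonal to some $v_i$. A related covering condition for this orthogonality is studied in [9].

We prove that $\kappa_X\equiv1$ for every norm that is not cylindrical. For cylindrical norms on $\mathbb R^d$ we obtain the following bounds, where the constants depend on the norm and $\varepsilon>0$ is arbitrary.

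| Class of cylindrical norms | Lower bound for $\kappa_X(n)$, for all norms in the class | Order attained in the class |
|---|---|---|
| semialgebraic, any $d\ge2$ | $cn$ | $n$ |
| all, $d=2$ | $cn$ | $n$ |
| all, $d=3$ | $c\,n^{1/2}$ | $n^{1/2}$ |
| all, $d\ge4$ | $c_\varepsilon\, n^{1/d-\varepsilon}$ | $n^{1/d}$ |

Section 2 characterizes (H) and gives a polynomial lower bound when it fails. Section 3 proves the linear bound for semialgebraic and, more generally, definable norms. Section 4 treats arbitrary norms in dimension three. Section 5 constructs the norms that attain the least exponents.

## 2. Interpolation FNNs with one centre

We first reduce the problem to linear algebra. For $\xi\in X$, let $V_\xi$ be the space of functions on $S$ of the form $g(\|x-\xi\|)$, with $g$ arbitrary. Its dimension is the number of distinct distances from $\xi$ to $S$.

**Proposition 1.** *The number $\kappa(S)$ is the least $k$ for which some centres satisfy $V_{\xi_1}+\dots+V_{\xi_k}=\mathbb R^S$. With these centres, $|S|$ fixed neurons interpolate all data. With fewer centres, some data cannot even be interpolated with arbitrary precision.*

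**Proof.** On a finite set $T\subset\mathbb R$, the functions $\sigma(wt+b)$ span $\mathbb R^T$. For continuous non-polynomial $\sigma$, this follows from the density of their span in the continuous functions on a compact interval [10, Theorem 3.1]. For sigmoidal $\sigma$, the span is closed, so it contains the step functions $\lim_{w\to\infty}\sigma(w(t-c))$, $c\notin T$, and these span $\mathbb R^T$.

Hence the FNNs with given centres restrict exactly to $\sum_lV_{\xi_l}$. If this sum is $\mathbb R^S$, we can select a basis of $|S|$ neurons. Since $V_\xi$ depends only on a partition of $S$, there are finitely many sums for each $k$. If all are proper subspaces, their union is a closed proper subset of $\mathbb R^S$. □

In particular, $\kappa_X(n)\le n$, since the nodes may serve as centres. The next statement makes (2) easy to test.

**Proposition 2.** *For nonzero $v_1,\dots,v_r\in X$, the following are equivalent.*

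*(a) The identity (2) holds.*

*(b) The norm is the maximum of seminorms $q_1,\dots,q_r$ with $q_i(v_i)=0$.*

*(c) Every extreme point of the dual ball $K^*$ vanishes at some $v_i$.*

**Proof.** Clearly (a) implies (b). Under (b) we have $q_i\le p_i\le\|\cdot\|$, which gives (a).

By the Hahn–Banach theorem, $p_i(x)=\max\{f(x):f\in K^*,\ f(v_i)=0\}$. Each $x$ is normed by an extreme point of $K^*$, so (c) implies (a). Under (a), $K^*$ is the weak* closed convex hull of the weak* compact set $\bigcup_i\{f\in K^*:f(v_i)=0\}$. By Milman's converse to the Krein–Milman theorem, this set contains the extreme points. □

**Proposition 3.** *Suppose that the norm is cylindrical and its directions span a subspace of dimension $s$. For every $\varepsilon>0$ there is $c>0$ such that $\kappa_X(n)\ge cn^{1/s-\varepsilon}$ for all $n$. If the directions are linearly independent, this holds with $\varepsilon=0$.*

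**Proof.** Let $\pi_i$ be the quotient map modulo $\mathbb Rv_i$. The value $p_i(x-\xi)$ depends on $x$ only through $\pi_ix$. Hence $\dim V_\xi\le\sum_i|\pi_iS|$ for every $\xi$, and

$$\kappa(S)\ge |S|\Big/\sum_{i=1}^r|\pi_iS|.\tag{3}$$

If the directions are independent, the grid $\{\sum_i t_iv_i:t_i\in\{1,\dots,m\}\}$ gives $\kappa_X(m^s)\ge m/s$.

In general, choose coordinates on the span in which, after rescaling, $v_i=(\theta_{i1},\dots,\theta_{i,s-1},1)$. Then $\pi_ix$ is determined by the numbers $x_j-\theta_{ij}x_s$, $j<s$. Let $G_D\subset\mathbb R$ be the additive group generated by the monomials of degree at most $D$ in the $\theta_{ij}$. It is free abelian, and its rank $\rho_D\ge1$ grows at most polynomially in $D$. So we can fix $D$ with $\rho_{D+1}\le(1+\varepsilon)\rho_D$.

Let $A$ consist of the elements of $G_D$ whose coordinates in a fixed basis lie in $\{1,\dots,m\}$. The elements of $A-\theta_{ij}A$ have coordinates $O(m)$ in a fixed basis of $G_{D+1}$. Thus $|A-\theta_{ij}A|\le C|A|^{1+\varepsilon}$, with $C$ independent of $m$. For $S=A^s$, (3) gives

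$$\kappa(S)\ge c|A|^{1-\varepsilon(s-1)}\ge c|S|^{1/s-\varepsilon}.$$

In both cases the sizes of $S$ for consecutive $m$ have bounded ratios, and $\kappa_X$ is nondecreasing. The bounds therefore hold for all $n$. □

We can now decide which normed spaces satisfy the hypothesis of [1].

**Theorem 1.** *For a real normed space $X\neq\{0\}$ of any dimension, the following are equivalent: (i) $X$ satisfies (H); (ii) $\kappa_X\equiv1$; (iii) $\kappa_X$ is bounded; (iv) the norm is not cylindrical. If they fail, then $\kappa_X(n)\ge cn^\alpha$ for some $c,\alpha>0$.*

**Proof.** By Proposition 1, (i) and (ii) are equivalent, and they imply (iii). Proposition 3 shows that (iii) implies (iv), and also gives the last assertion.

Assume (iv), and let $|S|\ge2$. Let $v_1,\dots,v_r$ be the differences of distinct points of $S$, and put $\Delta(x):=\|x\|-\max_ip_i(x)$. This function is positively homogeneous and $2$-Lipschitz. By (iv), $\Delta(u)>0$ for some $u$. For $\xi=-Ru$ with $R$ large,

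$$\Delta(z-\xi)\ge R\Delta(u)-2\|z\|>0\quad\text{for all }z\in\operatorname{conv}S.$$

Suppose that $\|x-\xi\|=\|x'-\xi\|$ for distinct $x,x'\in S$. The convex function $t\mapsto\|x+t(x'-x)-\xi\|$ has equal values at $0$ and $1$, so it attains its minimum over $\mathbb R$ in $[0,1]$. At the corresponding point $z\in\operatorname{conv}S$ we have $\Delta(z-\xi)=0$, a contradiction. Hence (i) holds. □

**Examples.** By Proposition 2(c), polyhedral norms in dimension at least two are cylindrical, and in the plane no other norms are. The space $C[0,1]$ is cylindrical, with two disjointly supported functions as directions.

On the other hand, (H) does not require strict convexity. It holds for the spectral norm on matrices, because finitely many nonzero bilinear forms $a^TV_ib$ are simultaneously nonzero at some unit vectors $a,b$. It also holds in $L_1[0,1]$. Indeed, given nonzero $v_1,\dots,v_r$, successive sign changes on small sets produce a $\pm1$-valued function $f$ with $\int fv_i\ne0$ for all $i$.

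## 3. The number of centres for definable norms

For a cylindrical norm, put

$$\Omega_i:=\{x:p_i(x)=\|x\|\},\qquad W:=\bigcup_{i=1}^r\partial\Omega_i.$$

The sets $\Omega_i$ are closed cones that cover $X$. Away from $\xi+W$, every radial function about $\xi$ is locally invariant in one of the directions. The following proposition exploits this. We write $B(a,\delta)$ for an open ball.

**Proposition 4.** *Let $a_1,\dots,a_M$ be distinct points, and suppose that for some $\delta>0$ every translate of $W$ meets at most $q\ge1$ of the balls $B(a_s,\delta)$. Then there are a set $S$ of $2^rM$ nodes and data $y:S\to\{-1,1\}$ such that every FNN $N$ with $k$ centres satisfies*

$$\frac1{|S|}\sum_{x\in S}\big(N(x)-y(x)\big)^2\ge1-\frac{kq}M.$$

*If $kq<M$, then also $y(x)N(x)\le0$ at some node. In particular, $\kappa_X(2^rM)\ge M/q$.*

**Proof.** Decrease $\delta$ so that the balls are disjoint, and rescale the directions so that $\|v_i\|=3^{-i}\delta$. The $2^r$ sums $v_I=\sum_{i\in I}v_i$, $I\subset\{1,\dots,r\}$, are then distinct and have norm less than $\delta$. Let $S$ be the union of the blocks $S_s=\{a_s+v_I\}_I$, and put $y(a_s+v_I)=(-1)^{|I|}$.

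Suppose that $\xi+W$ misses $B(a_s,\delta)$, and choose $i$ with $a_s-\xi\in\Omega_i$. The ball $B(a_s-\xi,\delta)$ is connected and misses $\partial\Omega_i$, so it lies in $\Omega_i$. Therefore $\|x-\xi\|=p_i(x-\xi)$ on $S_s$. Pairing $I$ with $I\cup\{i\}$ for $i\notin I$ gives

$$\sum_{x\in S_s}y(x)\,g(\|x-\xi\|)=0\quad\text{for every }g.$$

For an FNN with $k$ centres, it follows that $\sum_{S_s}yN=0$ on at least $M-kq$ blocks. On each such block, $\sum_{S_s}(N-y)^2\ge2^r$, and some term $y(x)N(x)$ is nonpositive. □

We call a norm on $\mathbb R^d$ *definable* if its unit ball is definable in an o-minimal expansion of the real field. Semialgebraic norms, and so polyhedral norms, are definable. We use the following facts from [11, Chapter 4]. A definable subset of $\mathbb R^m$ has dimension less than $m$ exactly when its interior is empty. Dimension is additive on products, is not increased by definable maps, and is unchanged by taking closures.

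**Theorem 2.** *Let $X$ be $\mathbb R^d$ with a definable norm. If the norm is not cylindrical, then $\kappa_X\equiv1$. If it is cylindrical with $r$ directions, then*

$$\frac1d\Big\lfloor\frac n{2^r}\Big\rfloor\le\kappa_X(n)\le n.$$

**Proof.** Only the lower bound remains to be proved. Each $\partial\Omega_i$ is definable. It has empty interior, being the boundary of a closed set. Hence $\dim W\le d-1$. The set

$$Z:=\{(\xi+w_0,\dots,\xi+w_d):\xi\in X,\ w_0,\dots,w_d\in W\}\subset X^{d+1}$$

is definable, and

$$\dim\overline Z=\dim Z\le d+(d+1)(d-1)<d(d+1).$$

So $\overline Z$ is nowhere dense. For any $M$, we can therefore choose distinct points $a_1,\dots,a_M$ such that no $(d+1)$-tuple of them with distinct indices belongs to $\overline Z$. This property persists when each point is moved by less than some $\delta>0$. Thus a translate of $W$ meets at most $d$ of the balls $B(a_s,\delta)$. Now apply Proposition 4 with $q=d$ and $M=\lfloor n/2^r\rfloor$. □

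**Corollary 1.** *In a normed plane, $\kappa_X(n)$ has order $n$ if the unit ball is a polygon, and equals $1$ otherwise. For $X=\ell_p^d$ with $2\le d\le\infty$, we have $\kappa_X\equiv1$ if $1<p<\infty$, and $\kappa_X(n)\ge\frac12\lfloor n/4\rfloor$ if $p=1$ or $p=\infty$.*

**Proof.** The first statement follows from Proposition 2 and Theorems 1 and 2. For $1<p<\infty$, every unit vector of the dual space is an extreme point, so the norm is not cylindrical.

The isometric planes $\ell_1^2$ and $\ell_\infty^2$ have $r=2$, and Theorem 2 gives the bound for them. For larger $d$, place the nodes in the plane of the first two coordinates. There $\|x-\xi\|$ is a function of $\|x-\xi'\|$, where $\xi'$ is the coordinate projection of $\xi$ onto that plane. So centres outside the plane give no advantage. □

**Remark 1.** The growth of $\kappa_X$ comes from the fact that each neuron in (1) reads only one distance. If a neuron may read a linear combination of distances, then $d$ centres suffice for every norm on $\mathbb R^d$. To see this, take points $u_1,\dots,u_d$ at which the norm has linearly independent gradients $f_l$. Since $\|x+Ru_l\|-R\|u_l\|\to f_l(x)$ as $R\to\infty$, a generic combination of these distances is injective on $S$ for large $R$.

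## 4. The number of centres in dimension three

For a general norm the set $W$ is not definable, and the proof of Theorem 2 does not apply. In dimension three, convexity still controls $W$ well enough to improve the exponent $1/3$ of Proposition 3. In this section $X$ is a three-dimensional space with a cylindrical norm. After deleting repetitions, its directions are pairwise nonparallel.

**Proposition 5.** *The set $W$ is contained in finitely many cones $\mathbb R_{\ge0}\Gamma$, where each $\Gamma$ is a subset of the unit sphere that admits a linear functional $\lambda$ with*

$$\|\omega-\omega'\|\le|\lambda(\omega)-\lambda(\omega')|\qquad(\omega,\omega'\in\Gamma).\tag{4}$$

**Proof.** Call an arc *monotone* if, in some linear coordinate system, every coordinate varies monotonically along it. On such an arc, (4) holds for a multiple of a signed sum of the coordinates. So it suffices to cover the unit vectors of $W$ by finitely many monotone arcs.

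Let $x\in\partial\Omega_i$ with $\|x\|=1$. Then $x$ is a limit of points outside $\Omega_i$, so $x\in\Omega_i\cap\Omega_j$ for some $j\ne i$. For each pair $(i,j)$, fix coordinates with $v_i=(1,0,0)$, $v_j=(0,1,0)$ and $\max_Kx_3=1$.

Suppose that $|x_3|=1$. The face $F=\{z\in K:z_3=x_3\}$ lies in $\Omega_i$, since $|z_3|\le p_i(z)\le\|z\|$. If $x$ were interior to $F$ in its plane, the cone over $F$ would be a neighbourhood of $x$ inside $\Omega_i$. Thus $x$ lies on the boundary of the planar convex set $F$, which is a union of four monotone arcs.

Suppose that $|x_3|<1$. Since $p_j(x)=1$, the point $(x_1,x_3)$ lies on the boundary of the projection of $K$ along $v_j$. Hence $x_1$ equals $A_-(x_3)$ or $A_+(x_3)$, the endpoints of the chord of that projection at height $x_3$. On $(-1,1)$ the function $A_-$ is convex and $A_+$ is concave. In the same way, $p_i(x)=1$ gives $x_2=B_\pm(x_3)$. Each of the four curves $t\mapsto(A_\pm(t),B_\pm(t),t)$ splits into at most three monotone arcs. □

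**Proposition 6.** *There is a constant $C$ such that, for every $M$, there are distinct points $a_1,\dots,a_M$ for which each translate of $W$ meets at most $C\sqrt M$ of the balls $B(a_s,M^{-1/2})$.*

**Proof.** We first place the translates of $W$ in a family of surfaces of small entropy. Fix $\Gamma$ and $\lambda$ from Proposition 5, and fix $\xi\in X$. Let $E$ be the set of $\omega\in\Gamma$ for which the ray $\xi+\mathbb R_{\ge0}\omega$ meets $2K$. Put $b(\omega):=\xi+\|\xi\|\omega$.

If a point $x$ of this ray lies in $2K$, then $\|x-\xi\|$ differs from $\|\xi\|$ by at most $2$. So $x=b(\omega)+t\omega$ with $|t|\le2$, and $\|b(\omega)\|\le4$. It follows that $\|\xi\|\operatorname{diam}E\le8$, and hence $(1+\|\xi\|)\operatorname{diam}E\le10$.

Parametrize $E$ by $\tau=(1+\|\xi\|)\lambda(\omega)$. This parameter stays in an interval of length $10\|\lambda\|$. By (4), both $\omega$ and $b(\omega)$ are $1$-Lipschitz functions of $\tau$. Translate the parameter, and extend both functions by continuity, linearly across gaps, and by constants at the ends. We obtain

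$$(\xi+\mathbb R_{\ge0}\Gamma)\cap2K\subset\Sigma(b,\omega):=\{b(\tau)+t\omega(\tau):0\le\tau\le L,\ |t|\le2\},\tag{5}$$

where $b,\omega:[0,L]\to4K$ are $1$-Lipschitz and $L$ depends only on $X$.

Let $\delta=M^{-1/2}$. By the entropy estimate for bounded Lipschitz functions on an interval [12], the class of all such pairs $(b,\omega)$ has a $\delta$-net in the uniform norm with at most $\exp(C_1/\delta)$ members. Each surface $\Sigma(b,\omega)$ is the image of a fixed rectangle under a map with bounded Lipschitz constant. So its $4\delta$-neighbourhood has volume at most $C_2\delta\operatorname{vol}K$.

Choose $a_1,\dots,a_M$ independently and uniformly in $K$. Let $q=\lceil C_3\sqrt M\rceil$ with $C_3>\max\{C_1,e^2C_2\}$. A given neighbourhood contains at least $q$ of the points with probability at most

$$\binom Mq(C_2\delta)^q\le\Big(\frac{eC_2\sqrt M}q\Big)^q\le e^{-q}.$$

Since $\exp(C_1\sqrt M-q)<1$, there is a choice of distinct points such that, for every member of the net, the neighbourhood contains fewer than $q$ of them.

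Now suppose that $B(a_s,\delta)$ meets $\xi+\mathbb R_{\ge0}\Gamma$. The common points lie in $2K$, hence on the surface in (5). That surface is within $3\delta$ of the surface of a member of the net, which does not depend on $s$. So $a_s$ lies in the $4\delta$-neighbourhood of the latter surface. Thus fewer than $q$ balls are met. Summing over the finitely many sets $\Gamma$ gives the assertion. □

**Theorem 3.** *For every three-dimensional real normed space, either $\kappa_X\equiv1$, or there is $c>0$ such that $\kappa_X(n)\ge c\sqrt n$ for all $n$.*

**Proof.** If the norm is not cylindrical, use Theorem 1. Otherwise Propositions 4 and 6 give $\kappa_X(2^rM)\ge\sqrt M/C$ for every $M$. □

## 5. Construction of cylindrical norms that need few centres

Let $d\ge3$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean structure of $\mathbb R^d$, and $e_1,\dots,e_d$ for the standard basis. We shall build small copies of countably many convex functions into one unit sphere. A distant centre can then select the copy that suits the given nodes. Norms made by countably many small modifications were used for a different distance problem in [8, Theorem 2].

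The copies are placed near a set $U$ of unit vectors, each of which has a *type* $(i,j)$.

- If $d=3$, then $U=\{e_3\}$, the type is $(1,2)$, and we put $\delta_{e_3}=1$.
- If $d\ge4$, then $U$ consists of the vectors $u_{ij}(t)$, with $i<j$ and $t=1,2,\dots$. The unit vector $u_{ij}(t)$ has type $(i,j)$. Its $i$th and $j$th coordinates are zero, and the others are a positive multiple of $(1,t,\dots,t^{d-3})$.

For $d\ge4$, the only accumulation points of $U$ are basis vectors, which are not in $U$. Hence

$$\delta_u:=\inf\{1-\langle u,u'\rangle:u'\in U,\ u'\ne u\}\in(0,1].$$

Let $u\in U$ have type $(i,j)$, and let $\chi\in\{-1,1\}$. A *profile at $u$ of sign $\chi$* is a function

$$\Psi(x)=\max_{(g,c)\in G}\big(\langle g,x\rangle+c\big),$$

where $G\subset\mathbb R^d\times\mathbb R$ is finite and nonempty, and each $g$ is orthogonal to $u$ and satisfies

$$g_i>0,\ g_j=0\qquad\text{or}\qquad g_i=0,\ \chi g_j>0.$$

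**Proposition 7.** *There is a cylindrical norm on $\mathbb R^d$, with directions $e_1,\dots,e_d$, that has the following property. For every $u\in U$, every profile $\Psi$ at $u$ and every finite $S$, there is a centre $\xi$ such that $V_\xi$ contains all functions of the pair $(\langle u,x\rangle,\Psi(x))$.*

**Proof.** *Step 1: definition of the norm.* Fix $u$ of type $(i,j)$. Choose a countable set of profiles at $u$ whose coefficients approximate those of any profile at $u$. List it as $\Psi_1,\Psi_2,\dots$, with each member repeated infinitely often. Let $\Psi_m$ have coefficient set $G_m$ and sign $\chi_m$. Put

$$h_m=e_i+\chi_me_j,\quad \tau_m=2^{-m-2}\delta_u,\quad z_m=u+\tau_mh_m,\quad\theta_m=\min_{(g,c)\in G_m}\langle g,h_m\rangle>0.$$

Then $\langle u,z_m\rangle=1$ and $|z_m|\le2$. For $(g,c)\in G_m$, let $\hat g=g-\tau_m\langle g,h_m\rangle u$. Since $|\langle g,h_{m'}\rangle|=\langle g,h_m\rangle$ for all $m'$, we have

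$$\langle\hat g,z_m\rangle=0,\qquad\langle\hat g,z_{m'}\rangle\le-\tau_m\theta_m/2\quad(m'>m).\tag{6}$$

Choose successively $\eta_m\in(0,1/m)$ so small that $\gamma_m:=\eta_m\tau_m\theta_m/4$ satisfies

$$2\gamma_m+\eta_m|\hat g|\le\tfrac14\min\{\delta_u,\gamma_1,\dots,\gamma_{m-1}\}\quad\text{for all }(g,c)\in G_m.$$

Then choose $R_m$ such that $R_m\gamma_m\ge m$ and $R_m\gamma_m\ge\eta_m|c|$ for all $(g,c)\in G_m$. Let $F_{u,m}$ consist of the vectors

$$f=\Big(1+\gamma_m+\frac{\eta_mc}{R_m}\Big)u+\eta_m\hat g,\qquad(g,c)\in G_m.\tag{7}$$

They satisfy

$$|f-u|\le\tfrac14\min\{\delta_u,\gamma_1,\dots,\gamma_{m-1}\}.\tag{8}$$

Let $F$ be the union of all the sets $F_{u,m}$ and $\{e_1/2,\dots,e_d/2\}$. Define

$$\|x\|:=\sup_{f\in F}|\langle f,x\rangle|.$$

This is a norm, since $F$ spans $\mathbb R^d$ and $|f|\le5/4$ on $F$. Every $f\in F$ has a zero coordinate. Grouping the vectors accordingly, we see from Proposition 2(b) that the norm is cylindrical with directions $e_1,\dots,e_d$.

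*Step 2: the copies do not interfere.* Fix $u$ and $m$. We claim that

$$|\langle f,z_m\rangle|\le1+\gamma_m/2\quad\text{for all }f\in F\setminus F_{u,m}.\tag{9}$$

This is clear for the vectors $e_l/2$. There are three other cases.

If $f\in F_{u,m'}$ with $m'>m$, then (8) gives $|\langle f,z_m\rangle-1|\le2|f-u|\le\gamma_m/2$.

If $f\in F_{u,m'}$ with $m'<m$, then (6) and (7) give $\langle f,z_m\rangle\le1+2\gamma_{m'}-2\gamma_{m'}=1$, while (8) gives $\langle f,z_m\rangle\ge1/2$.

If $f$ belongs to a vector $u'\ne u$ of $U$, put $\beta=1-\langle u,u'\rangle$. Then $\max\{\delta_u,\delta_{u'}\}\le\beta\le1$, and

$$|\langle f,z_m\rangle|\le\langle u',u\rangle+|f-u'|+\tau_m|f||h_m|\le1-\beta+\frac\beta4+\frac\beta8\cdot\frac54\sqrt2<1.$$

This proves (9).

*Step 3: choice of the centre.* It suffices to find $\xi$ with $\|x-\xi\|\ne\|x'-\xi\|$ whenever $x,x'\in S$ are separated by $\langle u,\cdot\rangle$ or by $\Psi$. A small change of $\Psi$ keeps separated points separated, so we may assume that $\Psi$ is in the list. Let $m\to\infty$ through the indices at which it is repeated, and put $\xi_m=-R_mz_m$. For $f$ as in (7),

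$$\langle f,x-\xi_m\rangle=(1+\gamma_m)\big(R_m+\langle u,x\rangle\big)+\eta_m\Big[\langle g,x\rangle+c+\Big(\frac c{R_m}-\tau_m\langle g,h_m\rangle\Big)\langle u,x\rangle\Big].$$

On $S$ these values are $R_m(1+\gamma_m)+O(1)$. By (9), all other members of $F$ give absolute values at most $R_m(1+\gamma_m/2)+O(1)$. Since $R_m\gamma_m\to\infty$, the set $F_{u,m}$ determines the norm for large $m$. As $R_m\to\infty$ and $\tau_m\to0$, we get

$$\|x-\xi_m\|=(1+\gamma_m)\big(R_m+\langle u,x\rangle\big)+\eta_m\big(\Psi(x)+o(1)\big),\qquad x\in S.$$

Finally $\eta_m\to0$. So for large $m$, the first term separates points with different $\langle u,x\rangle$. The second term separates points with equal $\langle u,x\rangle$ and different $\Psi(x)$. □

Next we solve an interpolation problem in the plane. A *corner function of sign $\chi$* is a function

$$\psi(x_1,x_2)=\max\{\phi_1(x_1),\phi_2(\chi x_2)\},$$

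where $\phi_1$ and $\phi_2$ are maxima of finitely many affine functions with positive slopes.

**Proposition 8.** *Let $P\subset\mathbb R^2$ have at most $T$ points, where $T\ge1$. There are $\lfloor2\sqrt T\rfloor+1$ corner functions $\psi$ of each sign such that the indicators of the sets $P\cap\{\psi<c\}$, $c\in\mathbb R$, together span $\mathbb R^P$.*

**Proof.** Let $\alpha_1<\alpha_2<\cdots$ and $\beta_1<\beta_2<\cdots$ be finite sequences of equal length. For large $\Lambda$, there are increasing convex piecewise linear functions with $\phi_1(\alpha_\nu)=\phi_2(\beta_\nu)=\Lambda^\nu$ and positive slopes. So a single corner function has all the quadrants

$$\{x_1<\alpha_\nu,\ \chi x_2<\beta_\nu\}\tag{10}$$

among its strict sublevel sets.

For $a\in P$, put

$$H(a)=\{x\in P:x_1\le a_1\},\quad Q(a)=\{x\in H(a):x_2\le a_2\},\quad Q'(a)=H(a)\setminus Q(a).$$

The indicators of the sets $Q(a)$ form a basis of $\mathbb R^P$, being triangular with respect to the lexicographic order. It is therefore enough to obtain every $H(a)$ and, for each $a$, one of $Q(a)$ and $Q'(a)$.

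List $P$ lexicographically. By the Erdős–Szekeres theorem [13], any $m$ of its points contain a subsequence of length at least $\sqrt m$ with weakly monotone second coordinates. Removing this subsequence lowers $\sqrt m$ by at least $1/2$. Hence $P$ splits into at most $2\sqrt T$ such sequences.

Let $a^1,a^2,\dots$ be one of them. Put $\alpha_\nu=a_1^\nu+\nu\rho$, with $\rho>0$ sufficiently small.

- If $a_2^\nu$ is nondecreasing, take $\chi=1$ and $\beta_\nu=a_2^\nu+\nu\rho$. Then (10) cuts out $Q(a^\nu)$ from $P$.
- If $a_2^\nu$ is nonincreasing, take $\chi=-1$ and $\beta_\nu=-a_2^\nu-\rho/\nu$. Then (10) cuts out $Q'(a^\nu)$.

One further corner function gives all the sets $H(a)$: use the whole list $P$ and large values $\beta_\nu$. Adding arbitrary corner functions brings the number of each sign up to $\lfloor2\sqrt T\rfloor+1$. □

We now combine Propositions 7 and 8.

**Theorem 4.** *Let $X$ be $\mathbb R^d$ with the norm of Proposition 7. There is $c>0$ such that, for all $n$,*

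$$c\sqrt n\le\kappa_X(n)\le4\sqrt n+2\qquad(d=3),$$

$$cn^{1/d}\le\kappa_X(n)\le\binom d2\big(4n^{1/d}+2\big)\qquad(d\ge4).$$

**Proof.** The lower bounds follow from Theorem 3 and Proposition 3. For the upper bounds, let $|S|\le n$.

Let $d=3$. Apply Proposition 8 with $T=n$ to the projection of $S$ onto the first two coordinates. Each of the resulting functions $\psi(x_1,x_2)$ is a profile at $e_3$. By Proposition 7, it has a centre $\xi$ such that $V_\xi$ contains the indicators of all sets $S\cap\{x_3=a,\ \psi<c\}$. Together these indicators span $\mathbb R^S$, and at most $4\sqrt n+2$ centres have been used.

Let $d\ge4$. Call a translate of $\operatorname{span}\{e_i,e_j\}$ an *$ij$-plane*, and let $\pi_{ij}$ delete the coordinates $i$ and $j$. Each coordinate survives in $\binom{d-1}2$ of these $\binom d2$ projections. Shearer's product theorem [14] therefore gives

$$|S'|^{\binom{d-1}2}\le\prod_{i<j}|\pi_{ij}S'|$$

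for every finite $S'\subset\mathbb R^d$. If $S'$ is nonempty, then $|\pi_{ij}S'|\ge|S'|^{1-2/d}$ for some pair $(i,j)$. So some $ij$-plane contains at least one and at most $|S'|^{2/d}$ points of $S'$. Removing such planes one at a time, we obtain distinct planes $\Pi_1,\dots,\Pi_J$ such that the sets

$$P_s:=(S\cap\Pi_s)\setminus(\Pi_1\cup\dots\cup\Pi_{s-1})$$

partition $S$ and satisfy $1\le|P_s|\le n^{2/d}$. Apply Proposition 8 with $T=n^{2/d}$ to each $P_s$, using the two free coordinates of its plane. Number the resulting corner functions of each sign.

Fix $(i,j)$, and let $I$ be the set of $s$ for which $\Pi_s$ is an $ij$-plane. We treat all these planes with the same centres. A nonzero vector of $\mathbb R^{d-2}$ is orthogonal or parallel to $(1,t,\dots,t^{d-3})$ for only finitely many $t$. So we can choose $u=u_{ij}(t)$ such that $\pi_{ij}u$ is neither orthogonal nor parallel to any nonzero vector $\pi_{ij}(x-x')$ with $x,x'\in S$.

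Let $w(x)$ be the orthogonal projection of $x$ onto $\{u,e_i,e_j\}^\perp$. Both $\langle u,x\rangle$ and $w(x)$ are constant on $ij$-planes. By the choice of $u$, each of them takes different values on different $ij$-planes that meet $S$. Write $w_s$ for the value of $w$ on $\Pi_s$.

Fix a sign and a number, and let $\psi_s$ be the corresponding corner function for $P_s$. For $A>0$, the function

$$\Psi(x):=\max_{s\in I}\Big\{\psi_s(x_i,x_j)+A\big(2\langle w_s,x\rangle-|w_s|^2\big)\Big\}$$

is a profile at $u$. For $s,s'\in I$ and $x\in\Pi_s$,

$$2\langle w_{s'},x\rangle-|w_{s'}|^2=|w_s|^2-|w_s-w_{s'}|^2.$$

Hence, for $A$ large, $\Psi=\psi_s+A|w_s|^2$ on $S\cap\Pi_s$ for every $s\in I$. Proposition 7 now provides one centre $\xi$ such that $V_\xi$ contains the indicators of

$$S\cap\Pi_s\cap\{\psi_s<c\}\qquad\text{for all }s\in I,\ c\in\mathbb R.$$

Do this for every sign, every number and every pair $(i,j)$ with $I\ne\emptyset$. At most $\binom d2(4n^{1/d}+2)$ centres are used. Let $V$ be the sum of their spaces $V_\xi$. By Proposition 8, for each $s$ the space $V$ contains functions that take arbitrary values on $P_s$ and are supported in $S\cap\Pi_s\subset P_1\cup\dots\cup P_s$. By induction on $s$, it contains every function supported in $P_1\cup\dots\cup P_s$. Thus $V=\mathbb R^S$, and Proposition 1 gives the upper bound. □

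**Corollary 2.** *Among all norms on $\mathbb R^d$ for which $\kappa_X$ is unbounded, the least value of the growth exponent $\liminf_{n\to\infty}\log\kappa_X(n)/\log n$ is $1$ for $d=2$, $1/2$ for $d=3$, and $1/d$ for $d\ge4$.*

**Proof.** These norms are cylindrical by Theorem 1. The case $d=2$ is contained in Corollary 1. For $d\ge3$, the lower bounds are Theorem 3 and Proposition 3, and Theorem 4 shows that they are attained. □

**Remark 2.** Theorem 4 shows that definability cannot be dropped from Theorem 2 when $d\ge3$. For $d\ge4$, we do not know whether the loss $n^{-\varepsilon}$ in Proposition 3 is needed for some norms. The product sets used there cannot avoid a loss in general, since $|A-\theta A|/|A|$ tends to infinity with $|A|$ when $\theta$ is transcendental [8, Corollary 3.7].
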